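# Optimal Learning from Verified Training Data: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

When the inputs to a regression model are reported by agents who want particular predictions, the learner faces a nonconvex bilevel problem. Bishop, Gerding and Tran-Thanh showed that, for squared losses, bisection finds its global optimum with one semidefinite program per step. Their proof, like the later ones known to us, imports the S-lemma with equality or the theory of the trust region subproblem. We give a short proof from first principles. The multiplier that certifies optimality is obtained by minimising the objective divided by the constraint, and it works because a local minimum of a quadratic is global. The proof applies to the original algorithm, gives the original iteration bound, and covers instances in which no optimal predictor exists.

## 1 Introduction

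People who are scored by a published model have a reason to adjust the data they report. Usually they want a favourable prediction for themselves and are indifferent to the model's accuracy. Brückner and Scheffer [3] formalised this situation as a Stackelberg prediction game (SPG), in which the learner commits to a predictor and the data providers respond optimally.

Bishop et al. [1] showed that the least squares version of this game can be solved globally. Their main theorem [1, Theorem 3] says that a bisection search finds the optimal loss to within $\epsilon$ in at most $\log_2(2\mathbf y^T\mathbf y/\epsilon)$ iterations, where $\mathbf y$ is the vector of true labels. The theorem is useful because the nonconvex subproblem at each iteration has the same value as a semidefinite program (SDP). This second fact contains the difficulty, and they obtain it from the S-lemma with equality [15].

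We prove both facts without citing any result on fractional or nonconvex optimisation. Our contribution is the argument for the second. Suppose that a quadratic $f$ is nonnegative on the paraboloid $h=0$. After a small perturbation of $f$, the quotient $f/h$ attains a minimum $\mu$ inside the paraboloid. The quadratic $f-\mu h$ then has a local minimum with value zero, so it is nonnegative everywhere. This is exactly the certificate that the SDP searches for.

## 2 Related Work

The shortest earlier treatments of the game that we know are those of Wang et al. [12, 13]. The first replaces bisection by a single SDP, again citing the S-lemma with equality. The second assumes that an optimal predictor exists, maps the game to least squares on a sphere, and applies trust region theory [4]. Wei et al. [14] build a further solver on that reformulation. We stay in the original variables and prove the nonconvex step directly.

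Bishop et al. justify bisection through results of Dinkelbach [6]. We use only a sign test, which is standard [2, Section 4.2.5]. Wang et al. [12], following Nguyen et al. [8], have already applied it to this game, and we claim no novelty for it.

The S-lemma with equality goes back to Finsler [7], and the statement of our Lemma 1 is a special case of Xia et al. [15, Theorem 3]. Pólik and Terlaky [9] survey proofs of results of this kind. Our argument is modelled on the minimisation of a Rayleigh quotient, but with a denominator that changes sign. A related minimisation over the unit hyperboloid is used in relativity to find a timelike eigenvector of an energy tensor, a result associated with Synge [11]. Perturbing to a strict inequality and passing to a limit is also a standard device. We are not aware of an earlier proof of Lemma 1 along these lines.

## 3 Model

Fix integers $m,n\ge1$, a data matrix $X\in\mathbb R^{m\times n}$ with rows $\mathbf x_i^T$, true labels $\mathbf y\in\mathbb R^m$, providers' target labels $\mathbf z\in\mathbb R^m$, and a manipulation cost $\gamma>0$. Given a predictor $\mathbf w\in\mathbb R^n$, the providers report

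$$X^*(\mathbf w)=\operatorname*{argmin}_{\hat X}\ \|\hat X\mathbf w-\mathbf z\|^2+\gamma\|\hat X-X\|_F^2 .$$

The learner's loss and the value of the game are

$$L(\mathbf w)=\|X^*(\mathbf w)\mathbf w-\mathbf y\|^2,\qquad q^*=\inf_{\mathbf w\in\mathbb R^n}L(\mathbf w). \tag{1}$$

We make no assumption on the data or on attainment of the infimum. As in [1], subproblems are taken to be solved exactly.

## 4 Preliminaries

We will write $L$ as a ratio of quadratics on the paraboloid $h=0$ in $\mathbb R^{n+1}$, where

$$h(\mathbf w,\alpha)=\alpha-\mathbf w^T\mathbf w .$$

Here a *quadratic* is a real polynomial of degree at most two. This section proves the one property of the paraboloid that we need.

### 4.1 Local Minima of Quadratics

*A quadratic $g$ that vanishes at a point $\mathbf u$ and is nonnegative near $\mathbf u$ is nonnegative everywhere.*

Indeed, $g$ and its gradient both vanish at $\mathbf u$, so $g(\mathbf u+t\mathbf s)=t^2g(\mathbf u+\mathbf s)$ for all $t$ and $\mathbf s$. The left side is nonnegative for small $t>0$.

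### 4.2 Quadratics on the Paraboloid

**Lemma 1.** *A quadratic $f$ is nonnegative on $\{h=0\}$ if and only if there is a $\lambda\in\mathbb R$ such that $f+\lambda h\ge0$ on $\mathbb R^{n+1}$.*

*Proof.* The "if" direction is immediate. Suppose that $f\ge0$ on $\{h=0\}$, and let $\kappa$ be the coefficient of $\alpha^2$ in $f$. On $\{h\ge0\}$ we have $\|\mathbf w\|\le\sqrt\alpha$, so $f=\kappa\alpha^2+O(\alpha^{3/2})$ there as $\alpha\to\infty$. Going to infinity along $\{h=0\}$ shows that $\kappa\ge0$.

For $\delta>0$, put $f_\delta=f+\delta(1+\alpha^2)$ and consider $f_\delta/h$ on the open set $U=\{h>0\}$. This quotient tends to $+\infty$ at each boundary point of $U$, since $f_\delta>0$ there. It also tends to $+\infty$ at infinity, since $h\le\alpha$ and, for large $\alpha$, $f_\delta\ge\delta\alpha^2/2$. It therefore attains a minimum $\mu_\delta$ in $U$. The quadratic $f_\delta-\mu_\delta h$ is nonnegative on $U$ and vanishes at the minimiser, so Section 4.1 gives

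$$f_\delta-\mu_\delta h\ge0\quad\text{on }\mathbb R^{n+1}. \tag{2}$$

Evaluating (2) at $(\mathbf 0,\pm1)$ gives $-f_\delta(\mathbf 0,-1)\le\mu_\delta\le f_\delta(\mathbf 0,1)$. Hence $\mu_\delta$ converges to some $\mu$ along a sequence $\delta\to0$. Pass to the limit in (2) and take $\lambda=-\mu$. $\square$

## 5 Problem Reformulation

The following reformulation is due to Bishop et al. [1]. The providers' objective is a strictly convex quadratic, so the rows of $X^*$ satisfy the first-order conditions

$$\gamma(\mathbf x_i^*-\mathbf x_i)+(\mathbf w^T\mathbf x_i^*-z_i)\mathbf w=\mathbf 0 .$$

Taking inner products with $\mathbf w$ and writing $\alpha=\mathbf w^T\mathbf w$ gives

$$X^*\mathbf w=\frac{X\mathbf w+(\alpha/\gamma)\mathbf z}{1+\alpha/\gamma}. \tag{3}$$

Thus, on $\{h=0\}$, we have $L=N/D$ and $D\ge1$, where $N$ and $D$ are the quadratics

$$N(\mathbf w,\alpha)=\Big\|X\mathbf w+\frac\alpha\gamma(\mathbf z-\mathbf y)-\mathbf y\Big\|^2,\qquad D(\mathbf w,\alpha)=\Big(1+\frac\alpha\gamma\Big)^2 .$$

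## 6 Solving the Fractional Program

The algorithm of [1] tests the sign of

$$F(q)=\inf_{h=0}\,(N-qD)\in[-\infty,\infty).$$

> **Algorithm 1** (Bishop et al. [1]). Given $X,\mathbf y,\mathbf z,\gamma$ and a tolerance $\epsilon>0$:
>
> 1. Set $q_1=0$ and $q_2=\mathbf y^T\mathbf y$.
> 2. Put $q=(q_1+q_2)/2$. If $F(q)\ge0$, set $q_1=q$. Otherwise set $q_2=q$.
> 3. If $q_2-q_1\le\epsilon$, return $q_2$. Otherwise go to step 2.

**Theorem 1** (Theorem 3 of [1]). *Algorithm 1 returns a number $q$ with $0\le q-q^*\le\epsilon$. It takes at most $\log_2(2\mathbf y^T\mathbf y/\epsilon)$ iterations if $\epsilon\le\mathbf y^T\mathbf y$, and one iteration otherwise.*

The last case, left implicit in [1], arises only because step 2 always runs once.

*Proof.* On $\{h=0\}$ we have $N-qD=D\,(L-q)$ with $D>0$, so

$$F(q)\ge0\iff q\le q^*. \tag{4}$$

Since $0\le q^*\le L(\mathbf 0)=\mathbf y^T\mathbf y$, the interval $[q_1,q_2]$ contains $q^*$ initially. By (4), it continues to do so. Its length after $k$ iterations is $2^{-k}\mathbf y^T\mathbf y$. The algorithm therefore stops after $\lceil\log_2(\mathbf y^T\mathbf y/\epsilon)\rceil\le\log_2(2\mathbf y^T\mathbf y/\epsilon)$ iterations if $\epsilon<\mathbf y^T\mathbf y$, and after one iteration if $\epsilon\ge\mathbf y^T\mathbf y$. On stopping, $0\le q_2-q^*\le q_2-q_1\le\epsilon$. $\square$

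**Remark.** In [1], $q^*$ is described as the root of $F$. Any root does equal $q^*$, because $F(q)\ge q^*-q>0$ for $q<q^*$ and $F(q)<0$ for $q>q^*$. However, the results of Dinkelbach quoted there assume a compact feasible set, and on the paraboloid a root need not exist. For $m=n=\gamma=1$, $X=0$ and $y=z=1$, we have $F(q)=1-q$ for $q\le0$ and $F(q)=-\infty$ for $q>0$. Theorem 1 covers such instances too.

We next show that each iteration is an SDP. Set

$$R=\begin{bmatrix}X&\frac1\gamma(\mathbf z-\mathbf y)&-\mathbf y\end{bmatrix},\qquad \mathbf d=\begin{bmatrix}\mathbf 0\\ 1/\gamma\\ 1\end{bmatrix},\qquad \mathbf v=\begin{bmatrix}\mathbf w\\ \alpha\\ 1\end{bmatrix},$$

$$M(q,\tau,\lambda)=R^TR-q\,\mathbf d\mathbf d^T+\begin{bmatrix}-\lambda I&\mathbf 0&\mathbf 0\\ \mathbf 0^T&0&\lambda/2\\ \mathbf 0^T&\lambda/2&-\tau\end{bmatrix}.$$

Then

$$\mathbf v^TM(q,\tau,\lambda)\mathbf v=N-qD-\tau+\lambda h. \tag{5}$$

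This is the matrix in [1, equation (8)], with the last entry of their vector $\mathbf b$ set to $1/2$, as their constraint $\alpha=\mathbf w^T\mathbf w$ requires.

**Theorem 2** (Section 6 of [1]). *For every $q\in\mathbb R$,*

$$F(q)=\max_{\tau,\lambda}\ \{\tau: M(q,\tau,\lambda)\succeq0\}. \tag{6}$$

*The maximum is attained when $F(q)$ is finite, and the program is infeasible when $F(q)=-\infty$.*

*Proof.* By definition, $\tau\le F(q)$ means that $N-qD-\tau\ge0$ on $\{h=0\}$. By Lemma 1, this holds exactly when some $\lambda$ makes (5) nonnegative for all $(\mathbf w,\alpha)$. A quadratic form that is nonnegative on vectors with last coordinate $1$ is nonnegative on all vectors, by scaling and continuity. Hence, for all real $q$ and $\tau$,

$$\tau\le F(q)\iff M(q,\tau,\lambda)\succeq0\ \text{ for some }\lambda. \tag{7}$$

This gives every assertion. $\square$

The proof of the main result is now complete. Combining (4) with (7) at $\tau=0$ also gives the single SDP of Wang et al. [12, Theorem 3.3]:

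$$q^*=\max_{q,\lambda}\ \{q:M(q,0,\lambda)\succeq0\}.$$

**Recovering a predictor.** Algorithm 1 outputs only a number $q$, but a predictor with $L(\mathbf w)\le q^*+2\epsilon$ is easily obtained from it. If $q=\mathbf y^T\mathbf y$, take $\mathbf w=\mathbf 0$. Otherwise $F(q)<0$, and there are two cases.

- Suppose that $q\ge\|\mathbf z-\mathbf y\|^2$. By (3), $L(\mathbf w)\to\|\mathbf z-\mathbf y\|^2$ as $\|\mathbf w\|\to\infty$. Every sufficiently long $\mathbf w$ therefore has $L(\mathbf w)\le q+\epsilon$.
- Suppose that $q<\|\mathbf z-\mathbf y\|^2$. On the paraboloid, $N-qD$ is a quartic in $\mathbf w$ with leading term $\gamma^{-2}(\|\mathbf z-\mathbf y\|^2-q)\|\mathbf w\|^4$, so it attains its infimum. Every minimiser has $L(\mathbf w)<q$. Let $M\succeq0$ be the matrix at an optimum of (6). By (5), the minimisers are exactly the solutions of $M\mathbf v=\mathbf 0$ and $h=0$, a system of the kind used in [12]. To find one, solve the linear equations, complete squares in the restriction of $h$ to their solution set, and read off a zero.

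## 7 Comparison with Earlier Proofs

The earlier proofs are short when the results they cite are taken as given. The table lists those results.

| Proof | Imported results | Additional hypothesis |
|---|---|---|
| Bishop et al. [1] | Dinkelbach's lemma and theorem, S-lemma with equality | Compactness, in the quoted results of Dinkelbach |
| Wang et al. [12] | S-lemma with equality | None |
| Wang et al. [13] | Trust region theory, after a nonlinear change of variables | An optimal predictor exists |
| This paper | Elementary calculus and the Bolzano–Weierstrass theorem | None |

The closest comparison is with [12]. The theorem it cites is proved in [15] by homogenising, treating the points at infinity by cases, and invoking the homogeneous S-lemma with equality. Only one of those cases concerns the paraboloid, and our observation that $\kappa\ge0$ is its counterpart. The homogeneous lemma then needs a proof of its own. One can apply a separation theorem to the joint range of two quadratic forms, which is convex by a theorem of Dines [5]. Alternatively, one can compare the bounds on the multiplier imposed by the two sides of the cone, using a root computation like that of Sturm and Zhang [10].

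Our proof needs no such comparison. It chooses the multiplier by looking only inside the paraboloid, and the inequality outside follows from the identity in Section 4.1. It also uses no change of variables or diagonalisation, and the degenerate "hard case" of trust region theory needs no separate treatment.

## 8 Conclusions and Future Work

We have proved the convergence guarantee of Bishop et al., and the exactness of their SDP, from a sign test and the minimisation of one quotient. The argument relies on the Euclidean manipulation cost, which makes the loss a ratio of quadratics in $\mathbf w$ and $\mathbf w^T\mathbf w$. We leave open whether a similar quotient yields certificates for other costs.
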